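# Random Variate Generation without Bounds when the Density and the Distribution Function Are Given

Claude

*Autonomous unpublished manuscript*

### Abstract — Zusammenfassung

**Random Variate Generation without Bounds when the Density and the Distribution Function Are Given.** Suppose that a density $f$ on the real line and its distribution function $F$ can be evaluated, that real arithmetic is exact, and that nothing else is known. We give one algorithm, the bisection/reflection method, which for every $f$ halts with probability one and returns a random variate with density $f$. On $[0,1)$ it needs on average at most $S(f)$ evaluations of $F$ and $1+S(f)$ evaluations of $f$, where $S(f)\le\infty$ is the sum of the total variation distances between $f$ and its dyadic histograms. If a class of densities is defined by bounds on these distances that decrease to zero, a finite average cost can be guaranteed if and only if the bounds are summable. As their sum grows, the worst average cost of the method on the class is within a factor $2+o(1)$ of the best possible. We also determine, up to additive and multiplicative constants, the minimax cost for the unimodal rearrangements of any monotone density on $[0,1)$.

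*AMS Subject Classifications:* 65C10, 65C05.

*Key words and phrases:* Random variate generation, black box method, unknown mode, histogram, involution principle, average time analysis, lower bounds.

**Erzeugung von Zufallsvariablen ohne Schranken bei gegebener Dichte und Verteilungsfunktion.** Wir geben einen Algorithmus an, der bei exakter reeller Arithmetik für jede Dichte $f$ auf der reellen Achse fast sicher anhält und eine Zufallsvariable mit dieser Dichte liefert. Er benutzt nur Werte von $f$ und der Verteilungsfunktion $F$. Für Dichten auf $[0,1)$ wird der mittlere Aufwand durch die Fehler der dyadischen Histogramme abgeschätzt. Untere Schranken für die zugehörigen Glattheitsklassen und für unimodale Dichten mit unbekanntem Modus werden bewiesen.

## 1. Introduction

This paper deals with the generation of a random variate when its density $f$ and its distribution function $F$ are available as black boxes. The inversion/rejection method of Devroye (1984) was made for this situation. It selects an interval with the aid of $F$, and then bounds $f$ on that interval from prior knowledge such as monotonicity. As is pointed out there, the reduction of unimodal to monotone densities already breaks down if the mode is unknown.

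We ask whether any prior knowledge is needed once $f$ and $F$ are given, and what it costs to do without. Our answer is an algorithm that is

- (i) *universal*: it is exact for every density, and is told no bound, mode, shape or modulus of continuity;
- (ii) *fast for regular densities*: on $[0,1)$ its average time is finite under a Dini condition, is $O(1+\int f\log_+f)$ for unimodal $f$, and is at most logarithmic in the total variation of $f$;
- (iii) *nearly minimax*: on the classes of Section 4, an algorithm written for one class alone can improve the worst average number of evaluations only by additive and multiplicative constants.

We work in the usual idealized model. Independent uniform $[0,1]$ variates are available, and arithmetic, truncation, comparisons and evaluations of $f$ and $F$ are exact and take unit time. The numbers of evaluations are $N_f$ and $N_F$, and $N=N_f+N_F$. Densities are Borel functions, and may be infinite on a null set.

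The standard exact methods all rest on known inequalities (Devroye, 1986; Hörmann, Leydold and Derflinger, 2004). Rejection needs a dominating curve, and the series method needs error bounds. The acceptance-complement method needs bounds from both sides (Kronmal and Peterson, 1981; Devroye, 2026).

Closest to our results is greedy rejection sampling (Harsha, Jain, McAllester and Radhakrishnan, 2007). Flamich, Markou and Hernández-Lobato (2023) combine it with interval splitting. They prove that a dyadic version is valid without a bound on $f$, and that a version with random splits takes about $4.82\int f\log_2f+O(1)$ steps at most, on average, for unimodal $f$ on $[0,1)$; see also Flamich (2023). These methods use integrals such as $\int_I(f-c)_+$, which finitely many values of $f$ and $F$ do not in general determine. We know of no earlier method that has properties (i) and (ii) and uses such values only. Lower bounds for a different problem, the construction of rejection envelopes for unnormalized discrete laws, are due to Chewi, Gerber, Lu, Le Gouic and Rigollet (2022).

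Several ingredients are borrowed. Pieces of the area under a density are moved rigidly in the Monty Python and patchwork methods (Marsaglia and Tsang, 1998; Stadlober and Zechner, 1999). Conservation of mass takes the place of a bound in the extra head schemes of Liggett (2002) and Holroyd and Peres (2005). Our proof of exactness is a measure-theoretic form of the involution principle of Garsia and Milne (1981), and the steps are counted as in the recurrence theorem of Kac (1947).

## 2. The Bisection/Reflection Method

Except in Section 3.3, $f$ vanishes outside $[0,1)$. Let $I_n(x)$ be the dyadic interval $[j2^{-n},(j+1)2^{-n})$ of *level* $n$ that contains $x$. The histogram

$$f_n(x)=2^n\int_{I_n(x)}f$$

can be computed from two values of $F$. We put

$$\delta_n=\delta_n(f)=\int(f_n-f)_+=\frac12\int|f_n-f|,\qquad S(f)=\sum_{n=0}^\infty\delta_n .$$

By Lebesgue's differentiation theorem $f_n\to f$ almost everywhere, and by Scheffé's theorem $\delta_n\to0$.

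Let $G=\{(x,v):0<v<f(x)\}$, and define $G_n$ in the same way from $f_n$. Thus $A_0=G_0$ is the unit square. For $n\ge1$, we pass from $G_{n-1}$ to $G_n$, boundaries aside, by deleting $D_n$ and adding $A_n$, where

$$D_n=\{(x,v):f_n(x)<v<f_{n-1}(x)\},\qquad A_n=\{(x,v):f_{n-1}(x)<v<f_n(x)\}.$$

Let $x'=x\pm2^{-n}$ be $x$ with its $n$-th binary digit flipped. Since $f_n(x)+f_n(x')=2f_{n-1}(x)$, the *reflection*

$$R_n(x,v)=(x',\,2f_{n-1}(x)-v)$$

maps $D_n$ onto $A_n$. It is an area-preserving involution of the strip $[0,1)\times\mathbb R$.

A uniform point in the square, reflected whenever it is deleted, is uniform in $G_n$ after $n$ stages. The difficulty is to know when to stop. It is wrong to stop as soon as the point lies in $G$, because a location in $G$ may be vacated and refilled, and would then be counted more than once. We therefore let only the *first* arrival at such a location stay. A later arrival is sent back to a coarser level, where it makes the move by which the location was last vacated.

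**Step 1:** Generate independent uniform $[0,1]$ variates $X,V$. Set $n\leftarrow0$, $y_0\leftarrow1$.

**Step 2:** If $V<f(X)$, go to 4.

**Step 3:** [*Bisection.*] Repeat $n\leftarrow n+1$, $y_n\leftarrow f_n(X)$ until $y_n\le V$. Go to 5.

**Step 4:** [*Backtracking.*] While $n>0$ and $y_{n-1}\le V$ do: $n\leftarrow n-1$. If $n=0$, exit with $X$.

**Step 5:** [*Reflection.*] Flip the $n$-th binary digit of $X$. Set $V\leftarrow2y_{n-1}-V$, $y_n\leftarrow2y_{n-1}-y_n$. Go to 2.

Whenever step 2 is reached, $y_j=f_j(X)$ for $0\le j\le n$. We keep the values of $F$ at the endpoints of $I_0(X),\dots,I_n(X)$ on a stack. Each increase of $n$ then costs one evaluation of $F$, at a midpoint. Steps 4 and 5 cost no evaluations.

*Example 1:*

Let $f$ take the values $1.2,\ 0,\ 1.4,\ 1.4$ on the four quarters of $[0,1)$, so that $f_1$ takes the values $0.6$ and $1.4$. Only points in the second quarter move. Those with $V>0.6$ are reflected at level 1 and complete the fourth quarter. The others are reflected at level 2 into the first quarter, at heights between $0.6$ and $1.2$. Above height $1$ they are first arrivals and stay. Below height $1$ they backtrack, are reflected at level 1, and complete the third quarter.

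**Theorem 1:** *For every density $f$ on $[0,1)$, the algorithm halts with probability one. At exit, $(X,V)$ is uniformly distributed on $G$, so that $X$ has density $f$.*

*Proof:* Consider the points $(x,v)$ of the strip for which $f(x)=\infty$, or $f_n(x)\not\to f(x)$, or $v\in\{0,f(x),f_0(x),f_1(x),\dots\}$. Together with their images under all finite compositions of reflections, they form a null set that is invariant under every $R_n$. We remove it from all sets below. With probability one the algorithm never meets it.

Fix a point $z=(x,v)$. For all large $n$, we have $z\in G_n$ if and only if $z\in G$. Hence the levels $a_i$ at which $z\in A_{a_i}$ and the levels $d_i$ at which $z\in D_{d_i}$ are finite in number, and they alternate:

$$\begin{aligned}&a_1<d_1<\dots<a_k<d_k &&(k\ge0)\quad\text{if }z\notin G,\\ &a_1<d_1<\dots<d_{k-1}<a_k &&(k\ge1)\quad\text{if }z\in G.\end{aligned}$$

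Call $(z,n)$ a *state* if $z\in A_n$. Let $\Omega$ be the set of states, and $\Omega_0$ the set of those with $n=0$. We write $\lambda$ both for area on $G$ and for area times counting measure on $\Omega$.

Suppose that step 2 is reached in a state $(z,n)$. Steps 2–4 leave $z$ unchanged, and act on $n$ as follows:

$$a_i\mapsto d_i\quad\text{if }z\notin G;\qquad\quad a_{i+1}\mapsto d_i\ \text{ and }\ a_1\mapsto\text{exit}\quad\text{if }z\in G. \tag{1}$$

Indeed, step 3 stops at the first level $d>n$ with $z\notin G_d$. Step 4 stops at the largest level $1\le d\le n$ with $z\in G_{d-1}$, and exits if there is none.

By (1), every pair $(z,d)$ with $z\in D_d$ arises from exactly one state, and so does every exit point $z\in G$. Step 5 turns $(z,d)$ into the state $(R_dz,d)$, and $R_d$ is a bijection from $D_d$ to $A_d$. One pass through steps 2–5 therefore defines a bijection

$$\Phi:\Omega\to(\Omega\setminus\Omega_0)\cup G,$$

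where the union is disjoint. We can cut $\Omega$ into countably many Borel sets, on each of which $\Phi$ is either $(z,a)\mapsto(R_dz,d)$ or $(z,a)\mapsto z$, with $a,d$ fixed. Thus $\Phi$ preserves $\lambda$.

Put $W_0=\Omega_0$ and $W_{j+1}=\Phi(W_j)\cap\Omega$. These sets are disjoint. For if $W_i$ met $W_j$ with $i<j$, then $i$ applications of $\Phi^{-1}$ would show that $\Omega_0$ meets $W_{j-i}$, which lies in the range of $\Phi$. By injectivity, the sets $\Phi(W_j)\cap G$ are disjoint too.

The initial state has law $\lambda$ on $W_0$. By induction, the probability of being in a Borel set $B\subset\Omega$ after $j$ passes is $\lambda(B\cap W_j)$. Summing over $j$ gives, for every Borel function $\varphi\ge0$ on $\Omega$,

$$E\Big(\sum_{\text{states }s\text{ visited}}\varphi(s)\Big)\le\int_\Omega\varphi\,d\lambda . \tag{2}$$

In the same way, for Borel sets $B$ of the plane,

$$P(\text{the algorithm exits with }(X,V)\in B)\le\lambda(B\cap G). \tag{3}$$

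Let $K_m$ be the number of times that step 3 raises $n$ from $m$ to $m+1$. A pass that starts at $(z,a_i)$ does so once if $z\notin G$ and $a_i\le m<d_i$, and otherwise not at all. For a given $z$, there is exactly one such $i$ if $z\in G_m\setminus G$, and there is none otherwise. So (2) yields

$$E(K_m)\le\text{area}(G_m\setminus G)=\delta_m. \tag{4}$$

Also by (2), the expected number of visits to states of level at most $m$ does not exceed $\sum_{n\le m}\text{area}(A_n)\le m+1$. Every pass is finite by (1). Hence the algorithm halts almost surely on the event $K_m=0$, and the probability that it does not halt is at most $\delta_m$. This tends to $0$ as $m\to\infty$.

Both sides of (3) are now probability measures in $B$, so they are equal. ∎

*Remark 1:* [Uniform variates.]

Only two uniform variates are consumed. One of them can be recovered, since at exit $V/f(X)$ is uniform on $[0,1]$ and independent of $X$.

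*Remark 2:* [Storage.]

By (4), the level ever exceeds $m$ with probability at most $\delta_m$. The stack can be avoided by storing the data of $I_{n-1}(X)$ and $I_n(X)$ only. Each decrease of $n$ then costs at most one evaluation of $F$, which at most doubles $N_F$.

## 3. Average Time

### 3.1. Arbitrary Densities

Let $\varepsilon_n=\varepsilon_n(f)=\frac12\int|f_{n+1}-f_n|$, the area of $A_{n+1}$.

**Theorem 2:** *For every density $f$ on $[0,1)$,*

$$E(N_F)\le S(f),\qquad E(N_f)\le1+\sum_{n=0}^\infty\varepsilon_n\le1+S(f).$$

*The average time is at most a universal constant times $1+S(f)$.*

*Proof:* We have $N_F=\sum_mK_m$, so the first bound follows from (4). There is one evaluation of $f$ for each state visited, so the second follows from (2) with $\varphi=1$. On each interval of level $n+1$, the function $f_{n+1}-f_n$ is the average of $f-f_n$. This gives $\varepsilon_n\le\delta_n$. Finally, $n$ is not decreased more often than it is increased, so the time is $O(N_F+N_f)$. ∎

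*Remark 3:* [Dini's condition.]

Let $\mu(u)=\sup_{0<s\le u}\int|f(x+s)-f(x)|\,dx$. Summing over the intervals $I$ of level $n$, we get

$$2\delta_n\le\sum_I2^n\int_I\int_I|f(x)-f(y)|\,dx\,dy\le2\mu(2^{-n}).$$

The average time is thus finite whenever $\int_0^1\mu(u)u^{-1}du<\infty$. The algorithm makes no use of $\mu$.

### 3.2. Unimodal Densities and Densities of Bounded Variation

Let $\ell(t)$ be the Lebesgue measure of $\{f>t\}$. Then $\ell$ is a density on $(0,\infty)$. We call $f$ *unimodal* if all the sets $\{f>t\}$ are intervals. Define

$$h(f)=\int_0^\infty\ell(t)\log_2\frac1{\ell(t)}\,dt .$$

Here and below, integrands are $0$ where $\ell(t)=0$.

Up to normalization, $h$ is the functional $H(f)=\int_0^1f(x)\log(1/x)\,dx$ of Devroye (1984), applied to the nonincreasing rearrangement $f^*$ of $f$:

$$H(f^*)=\int_0^\infty\int_0^{\ell(t)}\log\frac1x\,dx\,dt=1+h(f)\log2. \tag{5}$$

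It is also the channel simulation divergence of Goc and Flamich (2024). Their Lemma IV.1 states that $\kappa\le h(f)\le\kappa+\log_2(1+\kappa)+1$, where $\kappa=\int f\log_2f$. In particular, $h(f)<\infty$ if and only if $f\log_+f$ is integrable.

**Theorem 3:** *Let $f$ be a density on $[0,1)$. Assume that for almost every $t>0$, the set $\{f>t\}$ is, up to a null set, a union of $k(t)<\infty$ intervals. Let*

$$\Lambda=1+\int_0^\infty\ell(t)\log_2\frac{k(t)}{\ell(t)}\,dt .$$

*Then $E(N_F)\le S(f)\le\Lambda$ and $E(N_f)\le(3+\Lambda)/2$. In particular:*

*(i) If $f$ is unimodal, then $E(N_F)\le1+h(f)$ and $E(N_f)\le2+h(f)/2$.*

*(ii) If $f$, as a function on the real line, has total variation $\tau<\infty$, then $E(N_F)\le\log_2\tau$ and $E(N_f)\le(3+\log_2\tau)/2$.*

*Proof:* The functionals $\delta_n$ and $\varepsilon_n$ are seminorms on $L^1$. Since $f=\int_0^\infty1_{\{f>t\}}dt$, Fubini's theorem gives

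$$\delta_n(f)\le\int_0^\infty\delta_n(1_{\{f>t\}})\,dt,$$

and likewise for $\varepsilon_n$.

Let $J$ be a union of $k$ intervals of total length $\ell>0$. An interval of level $n$, a fraction $\theta$ of which is covered by $J$, contributes $2^{-n}\theta(1-\theta)$ to $\delta_n(1_J)$. At most $2k$ such intervals have $0<\theta<1$. Therefore

$$\delta_n(1_J)\le\min(\ell,\ k2^{-n-1}). \tag{6}$$

Put $s=\log_2(k/\ell)\ge0$ and $r=\lfloor s\rfloor$. Using $2^u\le1+u$ on $[0,1]$, we find

$$\sum_{n\ge0}\delta_n(1_J)\le r\ell+k2^{-r}=\ell(r+2^{s-r})\le\ell(1+s). \tag{7}$$

Integration over $t$ gives $S(f)\le\Lambda$.

Next, let the two halves of an interval of level $n$ be covered in the fractions $\theta\pm\eta$, where $0\le\eta\le\min(\theta,1-\theta)$. This interval contributes $2^{-n}\eta/2$ to $\varepsilon_n(1_J)$, and $2^{-n}(\theta(1-\theta)-\eta^2)$ to $\delta_{n+1}(1_J)$. Since $\eta(1-\eta)\le\theta(1-\theta)$, we obtain

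$$2\varepsilon_n(1_J)\le2\delta_n(1_J)-\delta_{n+1}(1_J).$$

Consequently

$$2\sum_n\varepsilon_n(1_J)\le\delta_0(1_J)+\sum_n\delta_n(1_J)\le\ell(2+s).$$

Integration gives $\sum_n\varepsilon_n(f)\le(1+\Lambda)/2$, and Theorem 2 applies.

For (i), take $k(t)=1$. For (ii), we use the coarea formula (Evans and Gariepy, 1992, Section 5.5). In one dimension it shows that the smallest admissible $k(t)$ is finite for almost all $t$, and that $2\int k(t)\,dt\le\tau$. Jensen's inequality for the density $\ell$ now gives $\Lambda\le1+\log_2\int k(t)\,dt\le\log_2\tau$. ∎

*Remark 4:* [Comparison with halving.]

For monotone $f$, inversion/rejection by halving with $r=t=\frac12$ evaluates $F$ at least $H(f)/\log2$ times on average (Devroye, 1984, Theorem 1). By (5), this number is $h(f)+1.44\ldots$, whereas our upper bound is $h(f)+1$. So $F$ is evaluated less often without the knowledge of monotonicity, whenever $h(f)<\infty$. The price is paid in evaluations of $f$, of which halving needs only a bounded average number.

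*Example 2:*

The densities $(b+1)(1-x^{1/b})$, $b>0$, used in Devroye's experiments, have $H(f)=(2b+1)/(b+1)<2$. Hence $E(N_F)<2.45$ and $E(N_f)<2.73$ for all $b$. For $b=1$, a direct computation gives $\delta_n=2^{-n-2}$, so that $E(N_F)\le\frac12$ and $E(N_f)\le\frac32$.

*Example 3:*

Let $r_1,r_2,\dots$ be dense in $[0,1)$, and let $g_i(x)=c_i|x-r_i|^{-1/2}$ be normalized on $[0,1)$. Then $c_i\le\frac12$ and $g_i^*(x)\le(2x)^{-1/2}$, so $H(g_i^*)\le2\sqrt2$. By (5) and Theorem 3, $S(g_i)<3.7$.

The density $f=\sum_i2^{-i}g_i$ is essentially unbounded on every subinterval, so no partition into intervals permits rejection from constants. Yet $S$ is convex, and our algorithm has $E(N_F)\le3.7$ and $E(N_f)\le4.7$.

*Remark 5:* [Tables.]

Suppose that $F$ is tabulated at the multiples of $2^{-m}$. We can pick an interval of level $m$ by the alias method (Walker, 1977), and run the algorithm for the conditional density on that interval. Averaging Theorem 2 over the intervals replaces $S(f)$ by $\sum_{n\ge m}\delta_n$. By (6) and the coarea formula, this sum is at most $\tau2^{-m-1}$. The size of the table affects the speed, but not the exactness.

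### 3.3. Unbounded Support

For a density on the real line, define $f_n$, $\delta_n$ and $S(f)$ as before, using all the intervals $[j2^{-n},(j+1)2^{-n})$, $j$ integer. We place an inversion step in front of the algorithm.

**Step 0:** Generate a uniform $[0,1]$ variate $U$, and find the integer $Z$ with $F(Z)\le U<F(Z+1)$. To do so, evaluate $F(0)$. Then evaluate $F$ at $1,2,4,\dots$ or at $-1,-2,-4,\dots$ until $U$ is bracketed, and finish by binary search.

Steps 1–5 are then applied to the conditional density on $[Z,Z+1)$, shifted to $[0,1)$, and $Z$ is added to the result.

**Theorem 4:** *For every density $f$ on the real line, this algorithm halts with probability one and returns $X$ with density $f$. Moreover,*

$$E(N_F)\le3+2E(\log_2\max(1,|X|))+S(f),\qquad E(N_f)\le1+S(f).$$

*We have $S(f)<\infty$ if $f$ has bounded variation, or if $f$ is unimodal and $f\log_+f$ is integrable.*

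*Proof:* Step 0 selects each unit interval with its probability under $f$, so exactness follows from Theorem 1. It uses two evaluations if $X\in[-1,1)$. It uses $1+(j+2)+j$ evaluations if $X$ lies in $[2^j,2^{j+1})$ or in $[-2^{j+1},-2^j)$, $j\ge0$. The values of $S$ for the conditional densities have weighted average $S(f)$. Both bounds now follow from Theorem 2.

Inequality (6) remains valid, and for $\ell>k$ it gives $\sum_n\delta_n(1_J)\le\ell$. Together with (7), this yields

$$S(f)\le1+\int_0^\infty\ell(t)\log_2\max\Big(1,\frac{k(t)}{\ell(t)}\Big)dt .$$

If $f$ has total variation $\tau$, the integral is at most $\int k(t)\,dt\le\tau/2$. If $f$ is unimodal, use

$$\ell\log_+\frac1\ell\le q+\ell\log\frac1q\qquad(0<q\le1)$$

with $q=(1+t)^{-2}$, and note that $\int\ell(t)\log(1+t)\,dt\le\int f\log(1+f)$. ∎

## 4. Lower Bounds

A *generator* for a class of densities on $[0,1)$ is any measurable procedure of the following kind. It draws a random seed, evaluates $f$ or $F$ at real points chosen from the seed and the earlier answers, and returns a number $X$. For each $f$ in the class it must halt almost surely, and $X$ must have density $f$. The generator may depend on the class, and only evaluations are charged.

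We refer to the $N$ evaluations, followed by the output, as the $N+1$ *probes*.

### 4.1. Smoothness Classes

Let $1\ge\omega_0\ge\omega_1\ge\cdots$ tend to $0$, and put $S=\sum_n\omega_n$. Let $C(\omega)$ be the class of densities on $[0,1)$ with $\delta_n(f)\le\omega_n$ for all $n$. Every density on $[0,1)$ lies in some class of this kind. By Theorem 2, the bisection/reflection method has $E(N_F)\le S$ and $E(N)\le1+2S$ on $C(\omega)$.

**Theorem 5:** *For a generator for $C(\omega)$, let $a$ and $b$ be the suprema of $E(N_F)$ and $E(N)$ over the class.*

*(i) If $S<\infty$, then*

$$a+\log_2(1+b)\ge S-\log_2(1+S)-3. \tag{8}$$

*In particular, $b\ge S-2\log_2(1+S)-3$.*

*(ii) If $S=\infty$, then $E(N)=\infty$ for some $f\in C(\omega)$.*

*Proof:* Put $\omega_{-1}=1$ and $p_m=\omega_{m-1}-\omega_m$ for $m\ge0$. This is a probability vector with mean $S$. Choose $J_0,J_1,\dots$ independently, with $J_m$ uniform among the $2^m$ intervals of level $m$, and let

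$$f=\sum_{m\ge0}p_m2^m1_{J_m}.$$

The terms with $m\le n$ coincide with their histograms of level $n$. Hence $\delta_n(f)\le\sum_{m>n}p_m=\omega_n$, and $f\in C(\omega)$. We run the generator on this random density.

Fix $m$, the seed, and all $J_i$ with $i\ne m$. A probe is a *hit* if its point lies in $J_m$. At a point outside $J_m$, the value of $f$ does not depend on $J_m$, and the value of $F$ depends only on whether $J_m$ lies to the left or to the right. For each position $J$ of $J_m$ that leads to a hit, let $w(J)$ be the binary word that lists these sides for the evaluations of $F$ before the first hit.

Suppose that $J$ and $J'$ are both first hit by the $t$-th probe, and that $w(J)$ is a prefix of $w(J')$. By induction, the two runs receive the same first $t-1$ answers. Their $t$-th probes then coincide, so $J$ and $J'$ have a common point and are equal. Thus the positions first hit by the $t$-th probe have distinct words that form a prefix code. By Kraft's inequality, $\sum2^{-|w(J)|}\le1$ over these positions.

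If $X\in J_m$, there is a first hit, with $t-1\le N$ and $|w(J_m)|\le N_F$. Let $u_0\ge u_1\ge\cdots$ be a probability vector. Multiply the last inequality by $u_{t-1}$, sum over $t$, and average over what was fixed. Each position has probability $2^{-m}$, so

$$E\big(1_{\{X\in J_m\}}\,2^{m-N_F}u_N\big)\le1. \tag{9}$$

Given the intervals and the whole run, choose an index $M$ equal to $m$ with probability $p_m2^m1_{J_m}(X)/f(X)$. Then $X\in J_M$. Because the generator is exact, $M$ has law $(p_m)$ conditionally on the intervals.

(i) We may assume that $b<\infty$. By (9), every probability vector $(\pi_m)$ satisfies

$$E\big(2^{M-N_F}u_N\pi_M\big)\le1 .$$

Jensen's inequality then gives

$$S-E(N_F)\le E\Big(\log_2\frac1{u_N}\Big)+E\Big(\log_2\frac1{\pi_M}\Big).$$

For $c>b$, take $u_j=c^j/(1+c)^{j+1}$. Then $\log(1/u_j)\le\log(1+c)+j/c$, so the first term on the right is at most $\log_2(1+c)+\log_2e$. Choose $\pi$ in the same way with a parameter $c'>S$, and let $c\downarrow b$ and $c'\downarrow S$. Since $2\log_2e<3$, we obtain (8).

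The bound for $b$ is obvious if $b\ge S$. Otherwise it follows from (8) and $a\le b$.

(ii) With $u_j=2^{-j-1}$, inequality (9) gives

$$P(X\in J_m,\ N\le m/4)\le2^{1-m/2}.$$

Let $q_m$ be the conditional probability of this event given the intervals. Then $\sum mq_m$ has a finite mean, so it is finite for almost every choice of the intervals. For the density belonging to such a choice,

$$E(N)\ge\sum_m\frac m4\,P\Big(M=m,\ N>\frac m4\Big)\ge\sum_m\frac m4(p_m-q_m)=\infty .\qquad∎$$

*Remark 6:* [What prior knowledge can buy.]

As $S\to\infty$, knowledge of $\omega$ saves at most a factor $2+o(1)$ in the worst value of $E(N)$. For $E(N_F)$, our leading constant is optimal among all generators with $\log(1+b)=o(S)$. The distribution function is essential: by (8), a generator that never evaluates $F$ has $1+b\ge2^{S-3}/(1+S)$.

When $p_m=1$ for a single $m$, the proof requires exactness only for the densities $2^m1_J$, which have total variation $2^{m+1}$. The bound $\log_2\tau$ of Theorem 3 is therefore optimal in the same sense.

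### 4.2. The Price of an Unknown Mode

Let $g$ be a nonincreasing density on $[0,1)$, and let $U(g)$ be the class of unimodal densities on $[0,1)$ with the same function $\ell$ as $g$. A generator for $U(g)$ knows the length of every level set. Only the positions of these sets are unknown.

**Theorem 6:** *For every nonincreasing density $g$ on $[0,1)$,*

$$\frac12h(g)-1\ \le\ \inf\ \sup_{f\in U(g)}E(N)\ \le\ \frac32h(g)+3,$$

*where the infimum is over all generators for $U(g)$. The bisection/reflection method satisfies the upper bound. If $g\log_+g$ is not integrable, then every generator for $U(g)$ has $E(N)=\infty$ for some $f\in U(g)$.*

*Proof:* The upper bound is Theorem 3 (i).

For the lower bound, let $\Theta$ be uniform on $[0,1)$, and let $J_m=I_m(\Theta)$. For $0<l\le1$, put $m(l)=\lfloor\log_2(1/l)\rfloor$. Let $J(l)$ be the interval of length $l$, closed on the left and open on the right, for which

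$$J_{m(l)+1}\subset J(l)\subset J_{m(l)},$$

and let $J(0)$ be empty. These intervals increase with $l$. Define

$$f(x)=\int_0^\infty1_{J(\ell(t))}(x)\,dt .$$

The set $\{f>t\}=\bigcup_{s>t}J(\ell(s))$ is an interval. Its length is $\ell(t)$, because $\ell$ is right-continuous. Hence $f\in U(g)$.

For $x\in[0,1)$ with $x\neq\Theta$, let $d=d(x)$ be the position of the first binary digit in which $x$ and $\Theta$ differ. The first $d$ digits of $\Theta$ determine all the intervals $J(l)$ with $l>2^{-d}$. The other intervals $J(l)$ are contained in $J_d$, which lies on a known side of $x$. So $f(x)$ and $F(x)$ are determined by $x$ and these $d$ digits.

We may therefore answer each probe at $x$, including the output, by revealing the first $d(x)$ digits of $\Theta$. Probes outside $[0,1)$ reveal nothing. Let $\nu_i$ be the number of digits known after $i$ probes, kept constant after the last probe. Given the seed and the past, the unrevealed digits are independent fair bits. Conditionally, therefore, $\nu_i-\nu_{i-1}$ is either identically $0$, or equals $j\ge1$ with probability $2^{-j}$. The past also determines whether an $i$-th probe is made. It follows that

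$$E(\nu_{N+1})\le2E(N+1),\qquad E\big((4/3)^{\nu_i}\big)\le2^i. \tag{10}$$

Given $\Theta$ and the whole run, choose $T$ uniformly on $(0,f(X))$, and put $M=m(\ell(T))$. By exactness, $T$ has density $\ell$ conditionally on $\Theta$. Furthermore, $X\in J(\ell(T))\subset J_M$. Thus

$$\nu_{N+1}\ge d(X)\ge M+1>\log_2\frac1{\ell(T)} .$$

Taking expectations and using (10), we get $2E(N+1)\ge h(g)$. This is an average over densities in $U(g)$, and the lower bound follows.

Finally, let $g\log_+g$ be non-integrable, so that $h(g)=\infty$ and $E(M)=\infty$. By (10) and Markov's inequality,

$$P(X\in J_m,\ N+1\le m/4)\le P(\nu_{\lfloor m/4\rfloor}>m)\le2^{m/4}(3/4)^m\le(0.9)^m .$$

Let $q_m$ be the conditional probability of the event on the left, given $\Theta$. Then $\sum mq_m<\infty$ for almost all $\Theta$. The law of $M$ does not depend on $\Theta$, so for these values

$$E(N+1\mid\Theta)\ge\sum_m\frac m4\big(P(M=m)-q_m\big)=\infty .\qquad∎$$

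When the mode is known to be $0$, a tuned halving algorithm costs $O(H(f)/\log H(f))$ as $H(f)\to\infty$ (Devroye, 1984, Remark 3). In that setting, linear growth in $H$ is only a feature of a particular search. Theorem 6 and (5) show that once the mode is unknown, linear growth in $H(f^*)$ is unavoidable for large $H(f^*)$. It is attained by an algorithm that does not even assume unimodality.

Both lower bounds concern the worst density in a class, and we do not claim optimality for each single density. For instance, if a bound $B$ for $f$ is known, ordinary rejection costs $B$ evaluations on average, even when $S(f)=\infty$. We leave open whether a generator that is exact for all densities can have a finite average cost for every bounded density on $[0,1)$.
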